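# The Order of Robust Strictly Positive Real Synthesis for Multidimensional Polynomial Segments

Claude

*Autonomous unpublished manuscript*

**Abstract** In one variable, a stable segment of polynomials of order $n$ has a common strictly positive real (SPR) numerator of order $n$, however small its stability margin. We determine what replaces this theorem in $d\ge2$ variables. Consider segments of degree at most $n$ in each variable with no zeros in the open polydisc of radius $1+\varepsilon$, where $n\ge4$ and $n\varepsilon$ is below an absolute constant. Up to absolute constant factors, the worst-case least order of a common SPR numerator is $n\log^2\frac1{n\varepsilon}$ for stable rational numerators and $1/\varepsilon$ for polynomial numerators. In particular, there is no bound in terms of $n$ alone. We also construct a stable triangle of polynomials in two variables that has no common SPR numerator of any order.

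**Keywords** Robust Stability, Strict Positive Realness, Multidimensional Systems, Polynomial Segment, Rational Approximation

## 1 Introduction

Convergence proofs for adaptive identification and filtering often require $c/a$ to be strictly positive real (SPR), where $a$ is the unknown denominator of the plant and $c$ is a filter chosen by the designer [5, 9]. When $a$ is only known to lie in a family, a single $c$ must serve the whole family. This is the robust SPR synthesis problem. Stability of the convex hull of the family is necessary. The questions are whether it is sufficient, and what order $c$ must have.

Much is known in one variable. Anderson, Dasgupta, Khargonekar, Kraus and Mansour [1] showed that a stable polytope admits a filter if the order is left free. Yu and Wang [16] proved that a stable segment of order $n$ admits a polynomial $c$ of the same order; see also [17], and [14] for another proof. Xu et al. [15] recently showed that the equal-order statement for monic interval polynomials holds exactly when $n\le9$. The value of the segment theorem is that the order does not depend on the stability margin, so that synthesis is a convex problem of known size.

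Multidimensional recursive filters and distributed systems have denominators in several variables [2]. The tools behind these results, such as spectral factorization and the counting of contact frequencies, are then unavailable; see [12] for the underlying function theory. We know of no earlier answer to the following problem:

*Given a stable segment of polynomials in several variables, what order must a common SPR numerator have? Can this order be bounded independently of the stability margin?*

We solve this problem up to absolute constant factors for $d\ge2$ variables, degree $n\ge4$ in each variable, and margins $\varepsilon$ with $n\varepsilon$ small. The worst-case order is $n\log^2\frac1{n\varepsilon}$ for rational numerators and $1/\varepsilon$ for polynomial ones. We also show that the existence theorem of [1] fails in two variables for a polytope with three vertices.

For a segment with endpoints $a,b$, the irrational function $\sqrt{ab}$ is always a solution, and the upper bounds come from approximating it by classical devices. The main new step is a segment for which, over many scales, *every* solution is close to a constant multiple of $\sqrt{ab}$. Newman's method for rational approximation of the square root [11] then gives the sharp lower bound for rational numerators.

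## 2 Main Results

Let $\mathbb D$ be the open unit disc, and let $P_d^n$ be the set of real polynomials in $d$ variables of degree at most $n$ in each. A polynomial is *stable* if it has no zeros in $\overline{\mathbb D}^d$. A rational function has *order* at most $M$ if it is a quotient of two members of $P_d^M$. The letters $C,\kappa$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute.

**Definition 1** A real rational function is SPR if it has a stable denominator and positive real part on $\overline{\mathbb D}^d$. A *common SPR numerator* of a family of stable polynomials is a rational function $c$ such that $c/a$ is SPR for every member $a$.

**Definition 2** The segment $\{(1-\lambda)a+\lambda b:0\le\lambda\le1\}$ has *margin* $\varepsilon>0$ if no member vanishes in $(1+\varepsilon)\mathbb D^d$. Let $R_d(n,\varepsilon)$ be the least $M$ such that every segment in $P_d^n$ with margin $\varepsilon$ has a common SPR numerator of order at most $M$. Define $Q_d(n,\varepsilon)$ in the same way, allowing only polynomial numerators.

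Since $\operatorname{Re}(a/c)$ is linear in $a$, it suffices to test the endpoints. By the bilinear transformation, the theorem of [16] gives $R_1(n,\varepsilon)\le Q_1(n,\varepsilon)\le n$ for every $\varepsilon$.

**Property 1** Suppose the segment has no zeros in an open polydisc $\Delta$. Then $f=b/a$ omits $(-\infty,0]$ there, so the principal root $H=\sqrt f$ has positive real part. Moreover:

(i) Wherever $|T-H|<\operatorname{Re}H$, the function $c=aT$ satisfies $\operatorname{Re}(c/a)>0$ and $\operatorname{Re}(c/b)>0$.

(ii) If $F$ is holomorphic in $\Delta$ with $\operatorname{Re}F>0$ and $\operatorname{Re}(F/f)>0$, then $F=He^u$, where $u$ is holomorphic and
$$|\operatorname{Im}u|<\tfrac12\bigl(\pi-|\arg f|\bigr).\tag{1}$$

**Proof** In (i), clearly $\operatorname{Re}T>0$, and $\operatorname{Re}(T/H^2)\ge(\operatorname{Re}H-|T-H|)/|H|^2>0$. In (ii), let $u$ be the mean of the principal logarithms of $F$ and $F/f$. These logarithms equal $u\pm\frac12\log f$, and their imaginary parts lie in $(-\pi/2,\pi/2)$. ∎

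Our results are the following three theorems.

**Theorem 1** There is an absolute constant $\varepsilon_0>0$ such that, for $d\ge2$, $n\ge4$ and $0<n\varepsilon\le\varepsilon_0$,
$$\kappa\, n\log^2\frac1{n\varepsilon}\;\le\; R_d(n,\varepsilon)\;\le\; C\,n\log^2\frac1{n\varepsilon}.$$
The upper bound holds for all $d,n\ge1$ and $n\varepsilon\le1/2$.

**Theorem 2** There is an absolute constant $\varepsilon_0>0$ such that, for $d\ge2$, $n\ge4$ and $0<\varepsilon\le\varepsilon_0$,
$$\kappa/\varepsilon\;\le\; Q_d(n,\varepsilon)\;\le\; n+4/\varepsilon .$$
The upper bound holds for all $d,n\ge1$ and $\varepsilon\le1/2$.

**Theorem 3** (i) There are $a,b\in P_2^4$ whose segment has no zeros in the open bidisc $\mathbb D^2$, but for which no nonzero rational $c$, even with complex coefficients, is holomorphic in $\mathbb D^2$ and satisfies $\operatorname{Re}(c/a)\ge0$ and $\operatorname{Re}(c/b)\ge0$ there.

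(ii) There are real polynomials $a_0,a_1,a_2$ in two variables, all of whose convex combinations are stable, such that no holomorphic function $c$ satisfies $\operatorname{Re}(c/a_j)>0$ in $\mathbb D^2$ for $j=0,1,2$.

We first prove two lemmas for the upper bounds. In both, the segment lies in $P_d^n$ and has margin $\varepsilon$. Multiplying $b$ by a positive constant, we may assume $f(0)=1$. Put
$$\rho=\frac1{1+\varepsilon},\qquad H_r(z)=H(rz/\rho).$$
Thus $H_\rho=H$. For fixed $z\in\overline{\mathbb D}^d$, the function $r\mapsto H_r(z)$ is holomorphic in $\mathbb D$, has positive real part, and equals $1$ at $r=0$.

**Lemma 1** For $0<r\le\rho$ and integers $p\ge1$, $l\ge0$, there is a real polynomial $T$ of total degree less than $p+l$ such that
$$|T-H_r|\le\frac{4r^l}{p(1-r^2)}\operatorname{Re}H_r\quad\text{on }\overline{\mathbb D}^d .$$

**Proof** We use de la Vallée Poussin means. Let $w_j=1$ for $j\le l$, let $w_j=1-(j-l)/p$ for $l<j<l+p$, and let $w_j=0$ otherwise. Then
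$$K(\zeta):=1+2\sum_{j\ge1}w_j\zeta^j=\frac{1+\zeta}{1-\zeta}-\frac{2\zeta^{l+1}(1-\zeta^p)}{p(1-\zeta)^2}.$$
Hence, for $|\zeta|=r$,
$$\Bigl|K(\zeta)-\frac{1+\zeta}{1-\zeta}\Bigr|\le\frac{4r^l}{p|1-\zeta|^2}=\frac{4r^l}{p(1-r^2)}\operatorname{Re}\frac{1+\zeta}{1-\zeta}.$$
Define $T$ by multiplying the homogeneous part of degree $j$ of $H_r$ by $w_j$. For fixed $z$, the Herglotz theorem gives a probability measure on $|\zeta|=r$ against which $(1+\zeta)/(1-\zeta)$ integrates to $H_r(z)$ and $K$ integrates to $T(z)$. Integrating the last inequality proves the lemma. ∎

**Lemma 2** If $n\varepsilon\le1/2$, the segment has a common SPR numerator of order $O\bigl(n\log^2\frac1{n\varepsilon}\bigr)$.

**Proof** Put $r_0=n/(n+1)<\rho$ and
$$\Lambda=\operatorname{artanh}\rho-\operatorname{artanh}r_0\le\tfrac12\log\tfrac1{n\varepsilon}.$$
Choose $r_0<r_1<\dots<r_J=\rho$ equally spaced in $\theta=\operatorname{artanh}r$, where $J=\lceil16\Lambda\rceil$.

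Fix $z\in\overline{\mathbb D}^d$, and write $\chi_r=\operatorname{Re}H_r/|H_r|$ and $\chi=\chi_\rho$. The Schwarz–Pick lemma gives $|dH_r/d\theta|\le2\operatorname{Re}H_r$. Therefore
$$\Bigl|\frac{d\log H_r}{d\theta}\Bigr|\le2\chi_r,\qquad\Bigl|\frac{d\log\chi_r}{d\theta}\Bigr|\le4 .$$
In particular, $\chi_r\le\min(1,e^{4\Lambda}\chi)$ for $r_0\le r\le\rho$.

The function $g_j=(H_{r_j}/H_{r_{j-1}})^2$ is rational of order at most $2n$ and has a stable denominator. By the estimates above,
$$|\log g_j|\le\tfrac14\min(1,e^{4\Lambda}\chi),\qquad |g_j-1|\le\tfrac13\min(1,e^{4\Lambda}\chi).$$
Let $S_m$ be the Taylor polynomial of degree $m$ of the square root at $1$. Then
$$\bigl|S_m(g_j)/\sqrt{g_j}-1\bigr|\le2|g_j-1|^{m+1}\le3^{-m}e^{4\Lambda}\chi .$$
Lemma 1, with $r=r_0$, $p=4(n+1)$ and $l=2m(n+1)$, gives a polynomial $T_0$ with
$$|T_0/H_{r_0}-1|\le3^{-m}\chi_{r_0}\le3^{-m}e^{4\Lambda}\chi .$$
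Choose $m=O(1+\Lambda)$ so that $3^{-m}e^{4\Lambda}\le1/(4J+4)$, and put $T=T_0\prod_{j=1}^JS_m(g_j)$. Since $H=H_{r_0}\prod\sqrt{g_j}$,
$$|T/H-1|\le e^{\chi/4}-1<\chi .$$
By Property 1(i), $c=aT$ is a common SPR numerator. Its order is at most $n+(2m+4)(n+1)+2nmJ=O(n(1+\Lambda)^2)$. ∎

We now construct the segment for the lower bounds. From here on, $h>0$ is below a sufficiently small absolute constant, and $\eta=h^3$. For $(z,w)\in\mathbb D^2$ define
$$N=\frac{1+w^2+2\eta zw}{1-w^2}+1-z^2+h^5,\qquad D=\frac{1+z^2}{1-z^2}-\eta zw+1-w^2+h^5,$$
$$a_h=(1-z^2)(1-w^2)D,\qquad b_h=(1-z^2)(1-w^2)N,\qquad f=\frac{b_h}{a_h}=\frac ND.\tag{2}$$
Both polynomials belong to $P_2^4$. We also use the right half-plane variables
$$s=\frac{1-z}{1+z},\qquad t=\frac{1-w}{1+w},$$
and the two reactance functions
$$A(\zeta)=\frac12\Bigl(\frac1{(1+\eta)\zeta}+\frac\zeta{1-\eta}\Bigr),\qquad B(\zeta)=\frac12\Bigl(\frac{1+\eta}\zeta+(1-\eta)\zeta\Bigr).$$
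With $\nu=(1+\eta)/(1-\eta)$, they satisfy
$$A\bigl(1/(\nu\zeta)\bigr)=A(\zeta),\qquad B(\nu/\zeta)=B(\zeta),\qquad B(1)=1.\tag{3}$$
Write $\langle\zeta\rangle=|\zeta|+1/|\zeta|$. For $L=A$ or $L=B$ we have $|L(\zeta)|\le\langle\zeta\rangle\le C(1+|L(\zeta)|)$.

Near each of the four lines $z=\pm1$, $w=\pm1$, we use the following coordinates $(\xi,\zeta)$ and functions $L,f_*$.

| Chart | Line | $\xi$ | $\zeta$ | $L$ | $f_*$ |
|---|---|---|---|---|---|
| I | $z=1$ | $s$ | $t$ | $B$ | $f$ |
| II | $w=1$ | $t$ | $s$ | $A$ | $1/f$ |
| III | $z=-1$ | $1/s$ | $1/t$ | $B$ | $f$ |
| IV | $w=-1$ | $1/t$ | $1/s$ | $A$ | $1/f$ |

**Lemma 3** The segment joining $a_h$ and $b_h$ has no zeros in $\mathbb D^2$. In each chart, at points of $\mathbb D^2$ with $|\xi|\le h$,
$$f_*=2\xi\Bigl[L(\zeta)+O\bigl(|\xi|(1+|L(\zeta)|)+h^5\bigr)\Bigr].\tag{4}$$

**Proof** Put $q=1+\eta z$. Direct calculation gives
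$$N=\frac q{2t}+\frac{(1-\eta z)t}2+1-z^2+h^5\tag{5}$$
and
$$qA(s)=\frac{1+z^2}{1-z^2}-\frac{\eta z-\eta^2}{1-\eta^2}.$$
The second identity yields
$$D=qA(s)+\eta z(1-w)+1-w^2+h^5+O(\eta^2).\tag{6}$$

Suppose $\operatorname{Re}w\ge0$, so that $|t|\le1$ and $|1-w|\le|1-w^2|$. Every $z\in\mathbb D$ satisfies
$$\operatorname{Re}(1-z^2)\ge\tfrac12|1-z^2|^2,\qquad|\operatorname{Im}z|\le|1-z^2|.$$
The number $(1-\eta z)/q$ has positive real part and imaginary part $O(\eta|\operatorname{Im}z|)$. Also $1/q=1+O(\eta)$, and $t$, $1/t$ and $A(s)$ have positive real parts. Hence (5) and (6) give
$$\operatorname{Re}(N/q)\ge\tfrac12|1-z^2|^2-C\eta|1-z^2|+\tfrac12h^5,$$
$$\operatorname{Re}(D/q)\ge\tfrac12|1-w^2|^2-C\eta|1-w^2|+\tfrac12h^5-C\eta^2 .$$
Both right-hand sides are at least $\frac12h^5-O(h^6)>0$. So no convex combination of $N$ and $D$ vanishes. The functions $N$ and $D$ are invariant under $(z,w)\mapsto(-z,-w)$, which covers the case $\operatorname{Re}w\le0$.

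In chart I we have $z=1+O(|s|)$. Thus
$$N=B(t)+O\bigl(|s|\langle t\rangle+h^5\bigr),\qquad D=\frac1{2s}+O(1).$$
In chart II, (5) and (6) give
$$D/q=A(s)+O(|t|+h^5),\qquad N/q=\frac1{2t}+O(1).$$
These imply (4) in charts I and II. The symmetry, which sends $(s,t)$ to $(1/s,1/t)$, gives charts III and IV. ∎

The next two lemmas use the following setting. Let $k\ge1$ be an integer, let $0\le\delta<1$, and put
$$\Delta=\{(x,w):|x|^k<1-\delta,\ |w|<1-\delta\},\qquad z=x^k .$$
Let $F(x,w)$ be holomorphic in $\Delta$ and satisfy
$$\operatorname{Re}F>0,\qquad\operatorname{Re}\frac{F(x,w)}{f(x^k,w)}>0.\tag{7}$$
Let $u$ be given by Property 1(ii).

Fix a $k$-th root of unity $\omega$. On the $z$-disc slit from $0$ to $-i$, take the branch of $x$ that equals $\omega z^{1/k}$ for $z>0$. Write $u[s,t]$ and $F[s,t]$ for the resulting functions of $s$ and $t$. The constants below do not depend on $h,k,\delta,\omega$ or $F$.

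In each chart, let $\Gamma_\mu$ be the real arc
$$\xi=\mu L(\zeta),\qquad\zeta>0,\qquad\langle\zeta\rangle\le4\mu^{-1/2}.$$
In charts II and IV we omit from it the points with $|z|<1/3$.

**Lemma 4** If $\delta h^{-16}<\mu\le h^{12}$, then in each chart the values of $u[s,t]$ at any two points of $\Gamma_\mu$ differ by $O(h^4)$.

**Proof** Put $R=h^{-5}\mu^{-1/2}$, and consider the complex curve $\xi=\mu L(\zeta)$ over
$$\Omega=\{\zeta\ne0:\operatorname{Re}L(\zeta)>h^5,\ |L(\zeta)|<R\}.$$
The set $\overline\Omega$ is a compact subset of the open right half-plane, and $|\xi|\le\mu R\le h$ on it. The numbers $1-|z|^2$ and $1-|w|^2$ are, in some order,
$$\frac{4\operatorname{Re}\xi}{|1+\xi|^2}\ge\mu h^5\qquad\text{and}\qquad\frac{4\operatorname{Re}\zeta}{|1+\zeta|^2}\ge\frac{2\operatorname{Re}L}{\langle\zeta\rangle^2}\ge\frac{\kappa h^5}{R^2}=\kappa h^{15}\mu .$$
Both exceed $2\delta$. Hence the curve over $\overline\Omega$ lies in $\Delta$ for every choice of the root $x$.

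Define
$$E=(h^5/|L|)^{4/5}+(|L|/R)^{4/5}.$$
On $\overline\Omega$ we have $h^5/|L|\le E$ and $\mu|L|\le|L|/R\le E$. We also have $\mu\le h^4\mu^{1/5}\le E$, since $h^4\mu^{1/5}$ is the geometric mean of the two terms of $E$. Therefore (4) becomes
$$f_*=2\mu L^2\bigl(1+O(E)\bigr).$$
Recall that $|\arg(1+v)|\le\pi|v|$ for $v\ne-1$. On the part of $\partial\Omega$ where $\operatorname{Re}L=h^5$, it follows that
$$\pi-|\arg f|\le2\arcsin(h^5/|L|)+O(E)=O(E).$$
On the part where $|L|=R$ we have $E\ge1$, so the same bound is trivial. By (1), $|\operatorname{Im}u|\le CE$ over $\partial\Omega$.

The harmonic function
$$\operatorname{Re}\bigl[(h^5/L)^{4/5}+(L/R)^{4/5}\bigr]$$
lies between $E\cos(2\pi/5)$ and $E$. The maximum principle therefore gives $|\operatorname{Im}u|\le CE$ over all of $\Omega$. In charts I and III, $z$ stays near $\pm1$, and we apply the principle in the variable $\zeta$. In charts II and IV we apply it in the variable $x$, on the full preimage of $\Omega$.

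The sector $|\arg\zeta|\le\pi/4$, $\langle\zeta\rangle\le8\mu^{-1/2}$ lies in $\Omega$, and $\operatorname{Re}L\ge\langle\zeta\rangle/3$ there. So on this sector
$$|\operatorname{Im}u|\le Ch^4\Bigl(\langle\zeta\rangle^{-4/5}+\bigl(\langle\zeta\rangle\sqrt\mu\bigr)^{4/5}\Bigr).\tag{8}$$
A holomorphic function whose imaginary part is bounded by $K$ on a disc of radius $r$ has derivative at most $2K/r$ in modulus at the centre. For a point of $\Gamma_\mu$, apply this to the open disc of radius $\zeta/2$ about $\zeta$, which lies in the sector and avoids the slit. We find that $|\zeta\,du/d\zeta|$ is bounded by a constant times the right-hand side of (8). The integral of this bound against $d\zeta/\zeta$ along $\Gamma_\mu$ is $O(h^4)$.

In charts II and IV it remains to join the two halves of $\Gamma_\mu$. We do so within the complex curve, along the upper semicircle $|z|=1/3$. The disc $|z|\le2/5$ lies in the sector, and (8) gives $|\operatorname{Im}u|=O(h^4)$ on it. Hence $du/dz=O(h^4)$ along the semicircle. ∎

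Four such arcs, one from each chart, form a path that nearly closes. Its small failure to close makes $u$ almost periodic with a very short period, and hence almost constant.

**Lemma 5** For $\mu,\mu'\in(\delta h^{-17},h^{13}]$,
$$\frac{F[\mu,1]}{F[\mu',1]}=\sqrt{\frac\mu{\mu'}}\;\exp\Bigl(O\bigl(h+h|\log(\mu/\mu')|\bigr)\Bigr).\tag{9}$$

**Proof** Let $\sigma>0$ satisfy $\frac12\delta h^{-17}<2\sigma^2\le2h^{13}$. In the coordinates $(s,t)$, consider the points
$$(\sigma,\sigma)\ \xrightarrow{\ \mathrm I\ }\ \Bigl(\sigma,\frac\nu\sigma\Bigr)\ \xrightarrow{\ \mathrm{IV}\ }\ \Bigl(\frac\nu\sigma,\frac\nu\sigma\Bigr)\ \xrightarrow{\ \mathrm{III}\ }\ \Bigl(\frac\nu\sigma,\frac\sigma{\nu^2}\Bigr)\ \xrightarrow{\ \mathrm{II}\ }\ \Bigl(\frac\sigma{\nu^2},\frac\sigma{\nu^2}\Bigr).$$
By (3), consecutive points have the same $\xi$ and the same $L(\zeta)$ in the indicated chart. They lie on a common arc whose parameter is $2\sigma^2(1+O(h))$, so Lemma 4 applies. With $U(y)=u[e^y,e^y]$ and $y=\log\sigma$, we obtain
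$$U(y)-U(y-2\log\nu)=O(h^4).$$
The function $U$ is holomorphic in the disc of radius $1$ about $y$, and $|\operatorname{Im}U|<\pi/2$ there. Thus $U''=O(1)$ in the disc of radius $1/2$. Since $2\log\nu=4h^3+O(h^9)$, Taylor's formula gives
$$U'(y)=O(h^4/h^3)+O(h^3)=O(h).$$

In chart I, the arc $\Gamma_\mu$ contains the point $(\mu,1)$ and a point $(\sigma,\sigma)$ with $2\sigma^2=\mu(1+O(h))$. The same holds for $\mu'$. Lemma 4 and the bound on $U'$ therefore give
$$u[\mu,1]-u[\mu',1]=O\bigl(h+h|\log(\mu/\mu')|\bigr).$$
By (4), $f=2\mu(1+O(h^5))$ at $(s,t)=(\mu,1)$. Since $F=\sqrt f\,e^u$, this proves (9). ∎

The last lemma is due to Newman [11]. We include its short proof.

**Lemma 6** If $\Phi$ is a nonzero complex polynomial and $0<y_1<y_2$, then
$$\int_{y_1}^{y_2}\log\Bigl|\frac{\Phi(y)}{\Phi(-y)}\Bigr|\,\frac{dy}y\ge-\frac{\pi^2}2\deg\Phi .$$

**Proof** For each root $\alpha$ and each $y>0$,
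$$\frac{|y-\alpha|}{|y+\alpha|}\ge\frac{\bigl|y-|\alpha|\bigr|}{y+|\alpha|}.$$
The logarithm of the right-hand side is nonpositive. Its integral against $dy/y$ over $(0,\infty)$ is $-\pi^2/2$ if $\alpha\ne0$, and $0$ otherwise. ∎

**Proof of Theorem 1** The upper bound is Lemma 2. For the lower bound put
$$k=\lfloor n/4\rfloor,\qquad h=(n\varepsilon)^{1/40},\qquad\delta=k\varepsilon\le h^{40},\qquad\rho=\frac1{1+\varepsilon}.$$
By Lemma 3, the segment with endpoints
$$a_h\bigl((\rho z_1)^k,\rho z_2\bigr),\qquad b_h\bigl((\rho z_1)^k,\rho z_2\bigr)\tag{10}$$
lies in $P_d^n$ and has margin $\varepsilon$. Let $c$ be a common SPR numerator of order $M$, and set $z_3=\dots=z_d=0$. Since $1-\delta\le\rho^k\le\rho$, the function
$$F(x,w)=\frac{c(x/\rho,w/\rho)}{a_h(x^k,w)}$$
satisfies (7) in $\Delta$.

Put $\mu_0=h^{14}$, define $r\in(0,1)$ by $r^k=(1-\mu_0)/(1+\mu_0)$, and let
$$G(x)=\sqrt{\mu_0}\,\frac{F(x,0)}{F(rx,0)}=\frac{p(x)}{q(x)}.$$
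Here $p,q$ are polynomials of degree at most $m=2(M+n)$, and $q$ has no zeros in $|x|<\rho$.

Let $h^{11}\le y\le h^8$, and let $x$ be any solution of $x^k=(1-y^2)/(1+y^2)$. The points $x$ and $rx$ lie on the same branch. Their $s$-coordinates are $y^2$ and
$$\frac{y^2+\mu_0}{1+y^2\mu_0}=\mu_0\bigl(1+O(h^2)\bigr).$$
Both belong to $(\delta h^{-17},h^{13}]$. Lemma 5 gives $G(x)=y\bigl(1+O(h\log\frac1h)\bigr)$, and hence
$$|G(x)-y|\le\sqrt h\,|G(x)+y|,\qquad G(x)+y\ne0.\tag{11}$$

Define
$$\Phi(y)=(1+y^2)^m\prod_{x^k=(1-y^2)/(1+y^2)}\bigl(p(x)-y\,q(x)\bigr).$$
The product of $p(\omega x)-yq(\omega x)$ over all $k$-th roots of unity $\omega$ is a polynomial of degree at most $m$ in $x^k$ and at most $k$ in $y$. So $\Phi$ is a polynomial of degree at most $2m+k$. By (11),
$$\Phi(-y)\ne0,\qquad|\Phi(y)/\Phi(-y)|\le h^{k/2}\qquad(h^{11}\le y\le h^8).$$
Lemma 6 now gives
$$\frac{3k}2\log^2\frac1h\le\frac{\pi^2}2\,(4M+4n+k).$$
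Since $k\ge n/7$, it follows that $M\ge\kappa n\log^2\frac1{n\varepsilon}$ when $\varepsilon_0$ is small enough. ∎

**Proof of Theorem 2** If $\varepsilon\le1/2$, then $1-\rho^2>\varepsilon$. Lemma 1 with $r=\rho$, $l=0$ and $p=\lceil4/\varepsilon\rceil$ gives a polynomial $T$ of degree less than $4/\varepsilon$ with $|T-H|<\operatorname{Re}H$. By Property 1(i), $c=aT$ proves the upper bound.

For the lower bound, use the segment (10) with $k=1$, $\delta=\varepsilon$, and $h$ a small absolute constant. Let $c$ be a polynomial numerator of order $M$, and define $F$ as before. Then
$$P(z):=c(z/\rho,0)=\bigl(2+h^5(1-z^2)\bigr)F(z,0)$$
is a polynomial of degree at most $M$. Put $\tau=\varepsilon h^{-18}$ and $z_j=1-j\tau$. For small $\varepsilon$, Lemma 5 gives a constant $\gamma\ne0$ with
$$P(z_j)=\gamma\bigl(\sqrt j+O(h)\bigr),\qquad j=2,3,4,5.\tag{12}$$

On the circle $|z|=1-\tau$ we have $|z-z_2|\ge\tau$. Apply the Schwarz–Pick lemma to $F(\cdot,0)$ in the disc of radius $r=1-\varepsilon$. On that circle it gives
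$$\frac{|F(z,0)|}{|F(z_2,0)|}\le\frac{4|r^2-z_2z|^2}{(r^2-|z|^2)(r^2-z_2^2)}\le\frac{C|z-z_2|^2}{\tau^2}.$$
Let $\ell$ be the linear interpolant of $P$ at $z_2$ and $z_3$, and consider the polynomial
$$g(z)=\frac{P(z)-\ell(z)}{(z-z_2)(z-z_3)}.$$
On the circle, $|\ell(z)|\le C|\gamma||z-z_2|/\tau$ and $|z-z_3|\ge|z-z_2|/2$. Hence $|g|\le C|\gamma|/\tau^2$ there. Bernstein's inequality gives
$$|g(z_4)-g(z_5)|\le CM|\gamma|/\tau .$$
On the other hand, $g(z_4)-g(z_5)$ is $\tau$ times a third divided difference of $P$. By (12),
$$|g(z_4)-g(z_5)|=\frac{|\gamma|}{6\tau^2}\,\bigl|\sqrt5-6+3\sqrt3-\sqrt2+O(h)\bigr|.$$
The constant $\sqrt5-6+3\sqrt3-\sqrt2$ exceeds $0.01$. With $h$ fixed small enough, we obtain $M\ge\kappa/\tau=\kappa h^{18}/\varepsilon$. ∎

**Proof of Theorem 3** (i) Take $a=a_h$ and $b=b_h$, and suppose $c$ exists. Neither $c/a$ nor $c/b$ is an imaginary constant. Otherwise $\operatorname{Im}f$ would have one sign in $\mathbb D^2$, which is impossible because $f$ is nonconstant and $f(0)$ is real. By the minimum principle, $F=c/a$ satisfies (7) with $k=1$ and $\delta=0$.

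The function $F(z,0)$ is rational and nonzero. So $\log|F[\mu,1]|/\log\mu$ tends to an integer as $\mu\to0$. By Lemma 5, this integer is $\frac12+O(h)$, a contradiction for small $h$.

(ii) Let $\omega=e^{2\pi i/3}$, and let $m_j(\zeta)$ be the harmonic measure at $\zeta\in\mathbb D$ of the arc from $\omega^j$ to $\omega^{j+1}$. The cubics
$$\alpha_j(\zeta)=(1-\zeta^3)\,\frac{1-\zeta/\omega^{j+1}}{1-\zeta/\omega^j}$$
have no zeros in $\mathbb D$, and
$$\arg\alpha_j=\arg(1-\zeta^3)+\pi\bigl(m_j-\tfrac13\bigr).$$
The mean $\overline m$ of $\max_jm_j$ over $|\zeta|=r$ tends to $1$ as $r\to1$. Fix $r<1$ with $\overline m>5/6$. For a large integer $K$, put
$$p_\pm=r\Bigl(\frac{z\pm iw}2\Bigr)^K,\qquad a_j=\alpha_j(p_-)\,\overline{\alpha_j(\overline{p_+})}.$$
These are real polynomials in $(z,w)$. On $\overline{\mathbb D}^2$ they have continuous arguments
$$\arg a_j=\Theta+\pi m_j(p_-)-\pi m_j(\overline{p_+}),$$
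where $\Theta$ is pluriharmonic and independent of $j$.

Since $|z-iw|^2+|z+iw|^2\le4$, both $|p_\pm|$ are at most $r$, and one of them is at most $2^{-K/2}$. The differences $|m_i-m_j|$ are bounded away from $1$ on $|\zeta|\le r$ and vanish at $0$. So for large $K$, the three arguments differ pairwise by less than $\pi$. The three values then lie in an open half-plane, and every convex combination of $a_0,a_1,a_2$ is stable.

Suppose $c$ exists. The three functions $\arg a_j+\arg(c/a_j)$ are arguments of $c$ that differ by less than $2\pi$, so they coincide. Subtract $\Theta$ from them to obtain a pluriharmonic function $\varphi$.

On the disc $w=iz$ we have $p_-=rz^K$ and $p_+=0$. Thus
$$\varphi>\pi\max_jm_j(rz^K)-\frac{5\pi}6 .$$
Averaging over circles of radius tending to $1$ gives $\varphi(0)\ge\pi(\overline m-\frac56)>0$.

On the disc $w=-iz$ we have $p_-=0$ and $p_+=rz^K$. Thus
$$\varphi<\frac{5\pi}6-\pi\max_jm_j(r\bar z^K),$$
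and averaging gives $\varphi(0)<0$. This is a contradiction. ∎

**Remark 1** The upper bounds are explicit design formulas whose constants do not depend on $d$. The polynomial numerator is $a$ times a Fejér mean of $\sqrt{b/a}$. When $\varepsilon\le1/2$ and $n\varepsilon\ge\varepsilon_0$, it already has order $O(n)$. Bilinear transformations give the Hurwitz and mixed continuous–discrete versions, with the margin measured in the disc variables.

**Remark 2** The dependence on the margin comes from requiring $c$ to be causal and stable. On the torus, write $b\bar a=U+iW$. Stability of the segment gives $U>0$ wherever $W=0$. The Positivstellensatz then gives
$$S_1U=1+S_2+GW$$
on the torus, where $G$ is a real trigonometric polynomial and $S_1,S_2$ are sums of squares of such polynomials. Their degrees are bounded in terms of $n$ and $d$ alone [10]. For small $\beta>0$, the two-sided multiplier $c=a(S_1+\beta-iG)$ satisfies $\operatorname{Re}(c\bar a)>0$ and $\operatorname{Re}(c\bar b)>0$ on the torus. In one variable, spectral factorization makes such a multiplier causal without changing its phase. Theorem 1 shows that in several variables the passage to a causal solution has unbounded cost.

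**Remark 3** The lower bounds extend to multilinear polynomials when $d\ge8$. Polarize a segment in $P_2^4$, replacing each variable by four. By the Grace–Walsh–Szegő theorem [13], the margin is preserved. Identifying the variables again multiplies the order of a numerator by at most $4$. Hence, for $d\ge8$ and small $\varepsilon$, the quantities $R_d(1,\varepsilon)$ and $Q_d(1,\varepsilon)$ have exact orders $\log^2(1/\varepsilon)$ and $1/\varepsilon$.

**Remark 4** Two monic univariate polynomials of equal degree have a common interlacer if all their convex combinations are real-rooted [3, 6, 7]. Fisk [8] considers the corresponding relations in several variables and records that a common interlacer implies stability of the convex combinations. Theorem 3(i) shows that the converse fails for real stable polynomials in three variables.

Indeed, transfer $a_h,b_h$ to the product of two upper half-planes, and write them as $p_0+iq_0$ and $p_1+iq_1$ with real $p_j,q_j$. For real $p,q$, the polynomial $p+iq$ has no zeros in that domain if and only if $p+yq$ has none in the product of three upper half-planes [4, 13]. So all convex combinations of $p_0+yq_0$ and $p_1+yq_1$ are real stable. A common interlacer would be a nonzero real stable $g$ for which the two functions $\operatorname{Im}\bigl(g/(p_j+yq_j)\bigr)$ are both nonnegative or both nonpositive on that product. Setting $y=i$ and multiplying by $\pm i$ would contradict Theorem 3(i).

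## 3 Conclusions

The margin-independent order of SPR synthesis for segments is lost in passing from one variable to two. For $d\ge2$, $n\ge4$ and $n\varepsilon$ sufficiently small, the worst-case order is $n\log^2\frac1{n\varepsilon}$ for rational numerators and $1/\varepsilon$ for polynomial numerators, up to absolute constants. Approximating the geometric mean of the endpoints is therefore an optimal design method in the worst case. For polytopes in two variables with three vertices, stability does not guarantee that any numerator exists. The worst-case order for $n\le3$ with $2\le d\le7$, and the synthesis problem for multidimensional interval polynomials, are not settled here.
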